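# How deep do supported vectors lie? Tight bounds for multi-objective integer network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eusébio and Figueira showed by an example that the integer points on the edges of the flow polytope do not yield all supported non-dominated vectors of a multi-objective integer network flow problem. This paper determines how far beyond the edges one must go. Consider networks with $n$ arcs, $p\ge2$ objectives and integer costs between $0$ and $C$, and let $T=\min\{n,\,p\log_2(nC)\}$. We prove that every non-dominated vector is the image of an integer flow on a face of dimension $O(T)$, whatever the capacities and supplies. This flow is reached from the edges in at most $\log_2T+O(1)$ rounds of taking integer midpoints. Conversely, for large $T$ there are networks in which almost all supported vectors need faces of dimension $\Omega(T)$ and $\log_2T-O(1)$ rounds. For fixed $p$, $n\to\infty$ and $\log C=o(n)$, the worst-case dimension is $(\kappa+o(1))(p-1)\log_2(nC)$, where $\kappa$ is an absolute constant with $1.81<\kappa<3.11$.

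*Keywords:* Multi-objective network flows; Supported non-dominated vectors; Intermediate solutions; Integer Carathéodory bounds; Nowhere-zero flows

## 1. Introduction

A minimum cost flow problem with one objective can be solved by looking only at the vertices of the flow polytope. The multi-objective integer network flow (MOINF) problem does not have this property. Even the supported non-dominated vectors, which minimize a positive weighted sum of the objectives, may come only from integer points inside faces of positive dimension. It is therefore natural to ask which faces are needed.

Three lines of earlier work bear on this question.

1. *Methods based on edges.* The bi-objective algorithms of Lee and Pulat [12] and of Sedeño-Noda and González-Martín [14] obtain supported vectors from vertices and from *intermediate solutions*, the integer points between adjacent vertices. Eusébio and Figueira [8] gave a five-node network in which this is not enough. They observed that one of the missing vectors is recovered by combining two intermediate solutions.

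2. *Methods based on whole faces.* The algorithm proposed in [8] explores the maximal efficient faces by means of cycles of cost zero. Könen, Schmidt and Spisla [10] list all optimal integer flows efficiently, and Könen and Stiglmayr [11] list all supported efficient flows in output-polynomial time for a fixed number of objectives. Many flows may have the same image, so these results do not say how much of a face is needed to obtain its vectors.

3. *Sparse solutions of integer programs.* Eisenbrand and Shmonin [5] proved by a pigeonhole argument that a system $Ax=b$ of $M$ equations that is solvable in non-negative integers has such a solution with $O(M\log(2M\|A\|_\infty))$ non-zero entries. Aliev et al. [1] obtained the bound $M+\log_2\sqrt{\det AA^{T}}$ for $A$ of full row rank. These are the closest quantitative results we know. Applied to flows, they pay for the conservation equations: the determinant of these equations alone is the number of spanning trees. The resulting bounds on the dimension of a face are in general at least linear in the number of nodes.

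The example of [8] suggests two measures for a non-dominated vector. Its *depth* is the least dimension of a face containing an integer flow with that image. Its *order* is the number of rounds needed to reach such a flow, when the first round produces the intermediate solutions and each later round combines pairs of solutions already found. That example shows that both measures can exceed one.

In this paper we determine their worst-case values. Let there be $n$ arcs, $p\ge2$ objectives and integer costs in $\{0,\dots,C\}$, and put $T=\min\{n,\,p\log(nC)\}$. Logarithms are to base 2 unless another base is shown.

* The worst-case depth is $\Theta(T)$ for large $T$, and the worst-case order is $\log T+O(1)$, with absolute constants (Corollary 4.1). The lower bounds hold for almost all supported vectors of suitable networks.
* Every non-dominated vector, supported or not, has depth at most $3.11(p-1)\log(nC+1)$ (Theorem 3.1).
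* For fixed $p$ and $\log C=o(n)$, the best coefficient in this bound tends to a limit as $n\to\infty$. The limit does not depend on $p$, and an explicit construction shows that it exceeds $1.81$ (Theorem 4.2). Powers of two placed on disjoint cycles give only the coefficient $1$.

Thus methods based on edges cannot be repaired by passing to faces of any fixed dimension, nor by any fixed number of further rounds of combination.

Our upper bound follows the pigeonhole scheme of [5]. The difficulty is that a signed sum of fundamental cycles can carry many units along one arc, and so need not preserve feasibility. Arc-disjoint cycles avoid this, but graphs of large girth have too few of them. We instead use a nowhere-zero 6-flow [15] and a permanent inequality [9,13] to find exponentially many circulations that differ pairwise by at most one unit on every arc. The principle that a well-centred fractional point forces exponentially many vertices also appears, with a different proof, in Barvinok [3].

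Section 2 fixes the notation. Section 3 proves the upper bounds and Section 4 the lower bounds. A small example is worked out in Section 5, and Section 6 concludes.

## 2. Depth and order in the multi-objective network flow problem

Let $\mathcal G=(\mathcal S,\mathcal A)$ be a connected directed graph with $n$ arcs, integer capacities $u_a\ge0$ and integer supplies $b_v$. Let $c^1,\dots,c^p$ be cost vectors with entries in $\{0,\dots,C\}$. Throughout, $p\ge2$, $n\ge2$ and $C\ge1$. The flow polytope is

$$X=\Big\{x\in\mathbb R^{\mathcal A}:\ \sum_{a\text{ leaving }v}x_a-\sum_{a\text{ entering }v}x_a=b_v\ \ \forall v\in\mathcal S,\quad 0\le x\le u\Big\}.$$

Its vertices are integer. With $X^I=X\cap\mathbb Z^{\mathcal A}$, the MOINF problem is

$$\text{“min”}\quad f(x)=(c^1x,\dots,c^px)\qquad\text{subject to: } x\in X^I .$$

A vector $y\in f(X^I)$ is *non-dominated* if no other $y'\in f(X^I)$ satisfies $y'\le y$. It is *supported* if it minimizes $\lambda^Ty$ over $f(X^I)$ for some $\lambda$ with positive entries. Supported vectors are non-dominated. Weaker definitions of supportedness are also in use. The choice does not matter here, since the upper bounds in terms of $p$, $n$ and $C$ cover all non-dominated vectors.

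A *circulation* of a directed multigraph $H$ is a vector on its arcs, with entries of either sign, that conserves flow at every node. A *unit circulation* is a non-zero circulation with entries in $\{0,1,-1\}$. The dimension $\mu(H)$ of the space of circulations is the *cyclomatic number* of $H$.

A *cotree* is the complement of a maximal forest of $H$, directions being ignored. A set of $\mu(H)$ coordinates determines a circulation exactly when it is a cotree. Every other coordinate is then a combination of the cotree coordinates with coefficients in $\{0,1,-1\}$.

An arc $a$ is *free* in $x\in X$ if $0<x_a<u_a$. Let $\mathcal G(x)$ be the subgraph of free arcs. The smallest face of $X$ containing $x$ has dimension

$$\dim(x)=\mu(\mathcal G(x)).$$

**Definition 2.1.** The *depth* of $y\in f(X^I)$ is $\min\{\dim(x):x\in X^I,\ f(x)=y\}$.

**Definition 2.2.** Let $X_0$ be the set of vertices of $X$, and let $X_1=\{x\in X^I:\dim(x)\le1\}$. For $k\ge1$, let $X_{k+1}$ be the set of integer points on the segments $[x',x'']$ with $x',x''\in X_k$. The *order* of $y\in f(X^I)$ is the least $k$ with $y\in f(X_k)$.

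We write $D(p,n,C)$ for the largest depth, and $R(p,n,C)$ for the largest order, of a supported vector in a problem with $p$ objectives, at most $n$ arcs and costs in $\{0,\dots,C\}$.

Two known theorems will be used. Define

$$\gamma(t)=\frac{(1-t)^{1-t}}{t^{\,t}}\qquad(0<t<1),$$

and note that $\gamma(t)\gamma(1-t)=1$.

**Theorem 2.1** (Seymour [15]). *Every orientation of a bridgeless multigraph has a circulation modulo 6 that is non-zero on every arc.*

**Theorem 2.2** (Schrijver [13], in the form given by Gurvits [9]). *Let $B$ be a simple bipartite graph with positive edge weights $A_e$. Let $P_e\in(0,1)$ be numbers whose sum over the edges at each node is 1. Then*

$$\sum_{M}\ \prod_{e\in M}A_e\ \ge\ \prod_e A_e^{P_e}\,\gamma(P_e),$$

*where $M$ ranges over the perfect matchings of $B$.*

## 3. Upper bounds for MOINF problems

Call a set of integer circulations *close* if the difference of any two distinct members is a unit circulation. We first show that large close sets always exist, and then deduce the bounds on depth and order.

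**Proposition 3.1.** *Every directed multigraph $H$ has a close set of at least $(5/4)^{\mu(H)}$ circulations.*

**Proof.** Put $d=\mu(H)$. The statement is unaffected by reversing or subdividing arcs.

*Step 1: reduction to cubic graphs.* The circulation space is the direct sum of the circulation spaces of the blocks, which have disjoint arc sets. Cyclomatic numbers therefore add and sizes of close sets multiply, so we may assume that $H$ is one block. For $d=0$ take $\{0\}$. For $d=1$ take $0$ and a unit circulation.

Let $d\ge2$, and suppress all nodes of degree two. The result has no loop, no cut node and minimum degree at least three. If a node has degree at least four, split it into two nodes joined by a new arc, each keeping at least two of the old arcs. This creates no cut node and does not change $d$. Forgetting the new arc is a bijection between the integer circulations of the two graphs, and it maps close sets to close sets.

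Repeating this operation, we may assume that $H$ is connected, cubic, loopless and bridgeless. It then has $2d-2$ nodes.

*Step 2: choice of a circulation modulo 6.* Take a circulation from Theorem 2.1. For an edge $e$ at a node $v$, let $t(v,e)\in\{1,\dots,5\}$ be the residue of the flow leaving $v$ along $e$. The two values of $t$ on an edge add up to 6. The three values at a node add up to 6 or 12.

Colour $v$ white in the first case and put $s(v,e)=t(v,e)$. Colour it black in the second case and put $s(v,e)=6-t(v,e)$. The three values of $s$ at $v$ are positive and add up to 6. There are thus three types of node, and $\pi(v)=\prod_{e\ni v}\gamma(s(v,e)/6)$ is as follows:

| values of $s$ at $v$ | $2,2,2$ | $1,2,3$ | $1,1,4$ |
|---|---|---|---|
| $\pi(v)$ | $4/3$ | $>1.274$ | $>1.218$ |

The edges with odd residue form node-disjoint cycles, and all nodes outside these cycles have type $2,2,2$. Adding $0$, $2$ or $4$ units around one of the cycles keeps its edges odd, and hence non-zero.

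Let $v$ be a node of this cycle. Each of its two cycle edges gets residue 3 for exactly one of the three choices. They cannot do so for the same choice, because the third edge at $v$ is non-zero. So $v$ has type $1,2,3$ for two of the three choices. By averaging, we can arrange that at least two thirds of the nodes on each cycle have this type. We do so, and define the colours and $s$ from the resulting circulation. Since $1.274^2\cdot1.218>(5/4)^3$,

$$\Gamma:=\prod_v\pi(v)^{1/2}\ \ge\ (5/4)^{d-1}.\tag{1}$$

*Step 3: a bipartite subdivision.* Consider an edge $e=vv'$.

* If its ends have different colours, then $s(v,e)=s(v',e)=:s$. Replace $e$ by a path of three edges with $P$-values $s/6$, $1-s/6$, $s/6$.
* If its ends have the same colour, then $s(v,e)+s(v',e)=6$. Replace $e$ by a path of two edges, with $P$-value $s(v,e)/6$ at $v$ and $s(v',e)/6$ at $v'$.

The resulting graph $B$ is simple, and the colouring extends to a bipartition of $B$. The $P$-values add up to 1 at every node, so the two sides of $B$ have equal size. Using $\gamma(t)\gamma(1-t)=1$ on each path gives $\prod_{e\in B}\gamma(P_e)=\Gamma$.

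Direct $B$ from white to black. Subtracting the incidence vector of one perfect matching from those of all perfect matchings gives a close set in $B$, and hence in $H$. By (1), it remains to show that $B$ has at least $\frac54\Gamma$ perfect matchings.

*Step 4: counting the matchings.* Every type of node contains a 2 or a 4, so $B$ has an edge $e=vv'$ with $\tau:=P_e\in\{1/3,2/3\}$. Let $M_1$ and $M_0$ be the numbers of perfect matchings that contain and avoid $e$. Both are positive, because $P$ is a convex combination of perfect matchings by Birkhoff's theorem.

Take $k\ge2$ copies of $B$. Replace the edges $v_iv'_i$ by the edges $v_iv'_{i+1}$, with indices modulo $k$. Give these edges weight $\theta=M_0/M_1$ and all other edges weight 1. Each copy has equal sides, so a perfect matching matches $v_i$ outside its copy if and only if it matches $v'_i$ outside its copy. It therefore uses all the new edges or none.

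Theorem 2.2, with the $P$-values inherited from $B$, gives

$$2M_0^k=(\theta M_1)^k+M_0^k\ \ge\ (\theta^{\tau}\Gamma)^k .$$

Letting $k\to\infty$, we get $M_1^{\tau}M_0^{1-\tau}\ge\Gamma$. The weighted inequality of arithmetic and geometric means now yields

$$\Gamma\le\tau M_1+(1-\tau)M_0\le\tfrac23(M_0+M_1).$$

So $B$ has at least $\frac32\Gamma$ perfect matchings. □

**Proposition 3.2.** *Let $y$ be non-dominated, and let $x\in X^I$ have minimum $\dim(x)$ subject to $f(x)=y$. Then no unit circulation $z$ of $\mathcal G(x)$ satisfies $c^1z=\dots=c^{p-1}z=0$.*

**Proof.** Suppose that $z$ does. Both $x+z$ and $x-z$ belong to $X^I$. If $c^pz\ne0$, the image of one of them dominates $y$. Hence $f(z)=0$.

Let $t$ be the largest integer with $x+tz\in X$. The non-zero entries of $z$ are $\pm1$, so some arc in the support of $z$ is at a bound in $x+tz$. This arc lies on a cycle of $\mathcal G(x)$, and no arc outside $\mathcal G(x)$ has changed. Thus $\dim(x+tz)<\dim(x)$, a contradiction. □

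**Theorem 3.1.** *If a non-dominated vector $y$ has depth $d$, then*

$$d\le(p-1)\log_{5/4}(nC+1)\le3.11\,(p-1)\log(nC+1).$$

*If $y$ is supported, the problem also has at least $(5/4)^d$ supported vectors.*

**Proof.** Take $x$ as in Proposition 3.2, a close set $Z$ in $\mathcal G(x)$ with $|Z|\ge(5/4)^d$, and some $z^0\in Z$. The flows $x+z-z^0$, $z\in Z$, are feasible. By Proposition 3.2, any two of them differ in one of the first $p-1$ objectives. In each objective any two differ by at most $nC$, so each objective takes at most $nC+1$ values on them. Hence $|Z|\le(nC+1)^{p-1}$.

All these flows lie on the smallest face containing $x$. If $x$ minimizes a positive weighted sum, so does every point of that face. This proves the second claim. □

The next proposition links order to depth. Its real-valued counterpart, and the idea of intersecting a polytope with its mirror image, come from the work of Barba et al. [2] and Dobbins [4]. We need the two endpoints to be integer.

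**Proposition 3.3.** *Every $x\in X^I$ with $\dim(x)=d\ge1$ is the midpoint of two flows $x',x''\in X^I$ with $\dim(x')\le\lceil d/2\rceil$ and $\dim(x'')\le\lfloor d/2\rfloor$. Consequently, a vector of depth $d\ge1$ has order at most $1+\lceil\log d\rceil$, and only midpoints are needed after the first round.*

**Proof.** For each free arc $a$, let $\delta_a=\min\{x_a,u_a-x_a\}\ge1$. Choose $\sigma_a\in\{1,-1\}$ with $x_a+\sigma_a\delta_a\in\{0,u_a\}$. Choose also real numbers $\delta'_a$, linearly independent over $\mathbb Q$, with $|\delta'_a-\delta_a|<1/(n+1)$. Let $Q$ be the set of circulations $z$ of $\mathcal G(x)$ with $|z_a|\le\delta'_a$ for all $a$. It is a polytope of dimension $d$, and $Q=-Q$.

At a vertex of $Q$, the arcs with $|z_a|=\delta'_a$ include a cotree. By linear independence over $\mathbb Q$, they include no other arc. So every vertex has exactly $d$ tight inequalities, and adjacent vertices share $d-1$ of them.

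For a vertex $z$, let $\nu(z)$ count the arcs with $z_a=\sigma_a\delta'_a$. Then $\nu(-z)=d-\nu(z)$, and $\nu$ changes by at most one along an edge of $Q$. A path in the graph of $Q$ between two opposite vertices therefore contains a vertex $z$ with $\nu(z)=\lfloor d/2\rfloor$.

Let $\hat z$ be the circulation that equals $\pm\delta_a$ on the tight cotree of $z$, with the same signs as $z$. It is integer. On every free arc,

$$|\hat z_a|\le|z_a|+\frac d{n+1}<\delta_a+\frac{d+1}{n+1}\le\delta_a+1 .$$

Hence $|\hat z_a|\le\delta_a$, and both $x'=x+\hat z$ and $x''=x-\hat z$ belong to $X^I$. Of the $d$ cotree arcs, $\lfloor d/2\rfloor$ are at a bound in $x'$ and the other $\lceil d/2\rceil$ are at a bound in $x''$. Deleting $j$ arcs of a cotree lowers the cyclomatic number by $j$, which proves the first claim.

By induction on $k$, every $x\in X^I$ with $\dim(x)\le2^k$ belongs to $X_{k+1}$. This proves the second claim. □

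## 4. Lower bounds for MOINF problems

In every network of this section, the sum of the $p$ objectives is constant on $X$. All vectors in $f(X^I)$ are therefore supported.

The first construction covers all ranges of $p$, $n$ and $C$. Let

$$\Delta_r=\{\xi\in\mathbb Z^r:\ \xi\ge0,\ \xi_1+\dots+\xi_r=r\}.$$

This set has $\binom{2r-1}{r}$ elements, so $4^r/(4r)\le|\Delta_r|<4^r$. The costs come from the following variant of the coin-weighing argument of Erdős and Rényi [7].

**Proposition 4.1.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. For all positive integers $q,W,r$ with $r\le\alpha q\log(2qW)$, some $q\times r$ matrix with entries in $\{0,\dots,W\}$ is injective on $\Delta_r$.*

**Proof.** Let $q_0$ be a large constant, fixed below, and put $\alpha=\min\{1/96,\ 1/(12+4\log q_0)\}$. There are fewer than $16^r$ non-zero differences of elements of $\Delta_r$. We need a matrix that maps none of them to zero.

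(a) Suppose that $q\le\max\{W,q_0\}$. Then $\log(2qW)\le(3+\log q_0)\log(W+1)$, and so $16^r\le(W+1)^q$. Choose the entries independently and uniformly from $\{0,\dots,W\}$. A given non-zero vector is mapped to zero with probability at most $(W+1)^{-q}$. The union bound gives the required matrix.

(b) Suppose that $q>\max\{W,q_0\}$. Then $r\le3\alpha q\log q\le(q\log q)/32$, and so $16^r\le q^{q/8}$. Choose the entries independently and uniformly from $\{0,1\}$. By Erdős's form of the Littlewood–Offord lemma [6], one row is orthogonal to a given vector with $k\ge1$ non-zero entries with probability at most

$$\binom{k}{\lfloor k/2\rfloor}2^{-k}\le\min\{1/2,\ k^{-1/2}\}.$$

The differences with $k>\sqrt q$ contribute at most $q^{q/8}q^{-q/4}$ to the union bound. Since entries of differences lie in $[-r,r]$, at most $(r(2r+1))^{\sqrt q}=2^{O(\sqrt q\log q)}$ of them have $k\le\sqrt q$. Each of these contributes at most $2^{-q}$. The total is below 1 for all $q>q_0$ if $q_0$ is large enough. □

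**Theorem 4.1.** *There is an absolute constant $\varepsilon>0$ such that the following holds. Let $T=\min\{n,\,p\log(nC)\}$ and let $r$ be an integer with $2\le r\le\varepsilon T$. Then there is a MOINF problem with $p$ objectives, at most $n$ arcs and costs in $\{0,\dots,C\}$ in which:*

(a) *some supported vector has depth $r-1$ and order at least $\log r$;*

(b) *all but a fraction of at most $4r\,2^{-r/3}$ of the supported vectors have depth greater than $r/4-1$ and order greater than $\log r-2$.*

**Proof.** Put $\varepsilon=\alpha/6$, $q=\lfloor p/2\rfloor$, $\ell=\lfloor n/r\rfloor$ and $W=\ell C$. Then $q\ge p/3$, $\ell\ge2$ and $\ell\ge n/(2r)$. Also

$$r/q\le3\varepsilon\log(nC)\le\sqrt{nC}.$$

Hence $2qW\ge qnC/r\ge\sqrt{nC}$, and

$$\alpha q\log(2qW)\ge3\varepsilon q\log(nC)\ge r .$$

Let $A$ be a matrix given by Proposition 4.1.

The network consists of $r$ internally disjoint directed paths from a source with supply $r$ to a sink with demand $r$. Each path has $\ell$ arcs of capacity $r$. For $k=1,\dots,q$, give path $j$ total cost $A_{kj}$ in objective $k$ and total cost $W-A_{kj}$ in objective $q+k$. These totals can be spread over the $\ell$ arcs with costs in $\{0,\dots,C\}$. If $p$ is odd, let $c^p=0$. The objectives add up to $qWr$ on $X$.

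In terms of path flows, $X$ is a simplex, $X^I=\Delta_r$, and $f$ is injective on $X^I$. A flow using exactly $j$ paths has $\dim(x)=j-1$. By induction on $k$, a flow in $X_k$ uses at most $2^k$ paths. So the image of a flow using $j$ paths has depth $j-1$ and order at least $\log j$. The flow $(1,\dots,1)$ proves (a).

The number of flows using exactly $j$ paths is $\binom rj\binom{r-1}{j-1}\le\binom rj^2$. The binary entropy of $1/4$ is less than $5/6$, so

$$\sum_{j\le r/4}\binom rj^2\le\Big(\sum_{j\le r/4}\binom rj\Big)^2\le2^{5r/3}.$$

Dividing by $|\Delta_r|\ge4^r/(4r)$ proves (b). □

**Corollary 4.1.** *For all $p\ge2$, $n\ge2$ and $C\ge1$, with $T=\min\{n,\,p\log(nC)\}$,*

$$\varepsilon T-2\le D(p,n,C)\le5T\qquad\text{and}\qquad R(p,n,C)=\log T+O(1).$$

*The constants are absolute. The same estimates hold if the maxima are taken over all non-dominated vectors.*

**Proof.** The depth is at most $n$, and $3.11\log(nC+1)\le5\log(nC)$ for $nC\ge2$. The upper bounds thus follow from Theorem 3.1 and Proposition 3.3. If $\varepsilon T\ge2$, the lower bounds follow from Theorem 4.1(a) with $r=\lfloor\varepsilon T\rfloor$. Otherwise they follow from $D\ge0$ and $R\ge0$. □

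### 4.1. The leading constant

The leading constant in $D(p,n,C)$ is governed by a graph version of the distinct subset sums problem.

**Definition 4.1.** A *separating labelling* of a directed multigraph $H$ is a vector $w$ of non-negative integers on its arcs such that $wz\ne0$ for every unit circulation $z$. Its *size* is $N(w)=1+\sum_aw_a$. Let

$$\beta=\inf\,N(w)^{1/\mu(H)},$$

where the infimum is over all $H$ with $\mu(H)\ge1$ and all separating labellings $w$ of $H$.

If $H$ consists of $d$ disjoint directed cycles, a labelling is separating exactly when the cycle weights have distinct subset sums. This forces $N(w)\ge2^d$. Overlapping cycles allow exponentially smaller labels.

**Proposition 4.2.** *Let $\rho=1.4655\ldots$ be the real root of $\rho^3=\rho^2+1$. Then $5/4\le\beta\le\rho$.*

**Proof.** On a close set, a separating labelling takes distinct integer values that differ pairwise by at most $N(w)-1$. Proposition 3.1 therefore gives $\beta\ge5/4$.

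For the other bound, let $H_d$ be the directed path $1\to2\to\dots\to2d+4$ together with the chords $(2i+4,\,2i-1)$, $i=1,\dots,d$. The chords form a cotree, so $\mu(H_d)=d$.

Let $g_1,\dots,g_d$ be the values of a circulation on the chords, and put $g_i=0$ for $i>d$. For $1\le i\le d$, the path arc leaving node $2i+2$ carries $g_i+g_{i+1}$, and the path arc leaving node $2i+3$ carries $g_i+g_{i+1}+g_{i+2}$. In a unit circulation, therefore, every sum of at most three consecutive $g_i$ lies in $\{0,1,-1\}$.

Label the path arcs with 0 and chord $i$ with $S_i$, where

$$S_1=1,\quad S_2=2,\quad S_3=3,\qquad S_i=S_{i-1}+S_{i-3}\quad(i\ge4).$$

This is Narayana's sequence $1,2,3,4,6,9,13,\dots$. Induction gives $S_i\le\rho^i$ and the Zeckendorf-type identity

$$S_t=1+S_{t-1}+S_{t-4}+S_{t-7}+\cdots,\tag{2}$$

in which only positive indices occur.

Consider a unit circulation, and let $t$ be the largest index with $g_t\ne0$. After a change of sign we may assume $g_t=1$. For $j<t$, splitting into groups of at most three terms shows that

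$$G_j:=g_j+\dots+g_{t-1}\ge-\lceil(t-j)/3\rceil .$$

The number $\lceil(t-j)/3\rceil$ counts the indices among $t-1,t-4,t-7,\dots$ that are at least $j$. Put $S_0=0$, so that $S_j-S_{j-1}>0$ for all $j\ge1$. Summation by parts and (2) give

$$\sum_{i<t}S_ig_i=\sum_{j=1}^{t-1}(S_j-S_{j-1})G_j\ \ge\ -(S_{t-1}+S_{t-4}+\cdots)=1-S_t .$$

Hence $\sum_iS_ig_i\ge1$, and the labelling is separating. Its size is at most $1+d\rho^d$. Letting $d\to\infty$ gives $\beta\le\rho$. □

**Theorem 4.2.** *Let $\kappa=1/\log\beta$. Then $1.81<\kappa<3.11$, and every non-dominated vector has depth at most $\kappa(p-1)\log(nC+1)$. For fixed $p\ge2$, as $n\to\infty$ with $\log C=o(n)$,*

$$D(p,n,C)=(\kappa+o(1))\,(p-1)\log(nC).$$

**Proof.** The numerical bounds follow from Proposition 4.2.

*Upper bound.* Let $y$ be non-dominated with depth $d\ge1$, and take $x$ as in Proposition 3.2. Label $\mathcal G(x)$ with

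$$w=\sum_{k=1}^{p-1}(nC+1)^{k-1}c^k .$$

For a unit circulation $z$, there is a least $k\le p-1$ with $c^kz\ne0$. Since $|c^kz|\le nC$, the number $wz$ is not divisible by $(nC+1)^k$. So $w$ is separating, and

$$\beta^d\le N(w)\le(nC+1)^{p-1}.$$

*Lower bound.* Fix a graph $H$ with $h$ arcs and $\mu(H)\ge1$, and a separating labelling $w$ of size $N\ge2$. We may assume that $H$ is connected, since gluing its components at one node does not change the circulations. Put

$$k_0=\lceil\log_N(nC)\rceil,\qquad \ell=\Big\lfloor\frac{n}{2h(p-1)k_0}\Big\rfloor,\qquad k=\lfloor\log_N(\ell C)\rfloor .$$

As $k_0=o(n)$, we have $\ell\to\infty$. Moreover $k\le k_0$ and $k\ge\log_N(nC)-O(\log k_0)$. Thus $k=(1-o(1))\log_N(nC)$.

Take copies $H_{ji}$ of $H$, for $1\le j\le p-1$ and $0\le i<k$, and glue them at one node. Replace each arc $a=(v,v')$ of $H_{ji}$ by two directed paths of $\ell$ arcs ending at a common new node. The *first* path starts at $v$ and the *second* at $v'$.

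Give the first path total cost $N^iw_a$ in objective $j$. Give the second path the same total cost in objective $p$. All other costs are zero. Since $N^iw_a\le N^k\le\ell C$, arc costs in $\{0,\dots,C\}$ suffice. The network has $2\ell h(p-1)k\le n$ arcs. Let all capacities be 2, and choose the supplies so that the all-ones flow $\mathbf 1$ is feasible.

A feasible flow $x$ corresponds to circulations $z^{ji}$ of $H$ with entries in $[-1,1]$. In the copy $H_{ji}$, the first path of arc $a$ carries $1+z^{ji}_a$ and the second carries $1-z^{ji}_a$. The sum of the objectives is therefore constant, and

$$c^jx-c^j\mathbf 1=\sum_{i=0}^{k-1}N^i\,wz^{ji}\qquad(1\le j\le p-1).\tag{3}$$

Let $x\ne\mathbf 1$ be integer. Choose $j$ such that some $z^{ji}$ is non-zero, and take the least such $i$. Then $z^{ji}$ is a unit circulation, so $0<|wz^{ji}|<N$. The right-hand side of (3) is not divisible by $N^{i+1}$, and hence $f(x)\ne f(\mathbf 1)$.

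The supported vector $f(\mathbf 1)$ thus has only one integer preimage, and all arcs are free in it. Its depth is

$$(p-1)k\,\mu(H)=(1-o(1))\,\frac{(p-1)\log(nC)}{\log\big(N^{1/\mu(H)}\big)} .$$

Since $N^{1/\mu(H)}$ can be chosen arbitrarily close to $\beta$, the theorem follows. □

## 5. An illustrative example

Consider a bi-objective network with seven nodes and ten arcs. Five paths of two arcs each join a source with supply 5 to a sink with demand 5, and all capacities are 5. The paths have the total costs

$$(1,16),\quad(2,15),\quad(4,13),\quad(8,9),\quad(16,1).$$

The two objectives add up to 85 for every flow, so every vector is supported. We describe flows by their values on the five paths.

The flow $(1,1,1,1,1)$ has image $y=(31,54)$. Any integer flow with this image expresses 31 as a sum of five powers of two. If a power were repeated, merging equal powers would give a binary expansion of 31 with fewer than five ones. So the preimage is unique, and $y$ has depth 4.

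An intermediate solution uses at most two paths, and a point between two intermediate solutions uses at most four. The operation that recovers a missing vector in [8] therefore does not recover $y$. One more round does:

*Round 1.* The flows $(4,0,0,0,1)$, $(0,4,0,0,1)$, $(0,0,4,0,1)$ and $(0,0,0,4,1)$ lie on edges.

*Round 2.* The midpoint of the first two is $(2,2,0,0,1)$, and the midpoint of the last two is $(0,0,2,2,1)$.

*Round 3.* The midpoint of these two flows is $(1,1,1,1,1)$.

Hence $y$ has order $3=1+\lceil\log4\rceil$, and the bound of Proposition 3.3 is attained.

## 6. Conclusions

We have measured the gap between edges and supported vectors that Eusébio and Figueira discovered. With $T=\min\{n,\,p\log(nC)\}$, faces of dimension $O(T)$ and $\log T+O(1)$ rounds of pairwise combination suffice for all non-dominated vectors. Both bounds are attained by supported vectors, the first up to a constant factor and the second up to an additive constant. These results describe where the required flows lie. They are not bounds on running time, since the number of low-dimensional faces can itself be exponential.

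The exact value of $\kappa$ remains open. By Theorem 4.2, finding it is equivalent to finding the least exponential growth rate $\beta$ of separating labellings, which lies between $5/4$ and $1.4656$.

## References

[1] I. Aliev, J.A. De Loera, T. Oertel, C. O'Neill, Sparse solutions of linear Diophantine equations, SIAM Journal on Applied Algebra and Geometry 1 (2017) 239–253.

[2] L. Barba et al., Weight balancing on boundaries and skeletons, in: Proceedings of the 30th Symposium on Computational Geometry, Kyoto, 2014.

[3] A. Barvinok, A bound for the number of vertices of a polytope with applications, Combinatorica 33 (2013) 1–10.

[4] M.G. Dobbins, A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces, Inventiones Mathematicae 199 (2015) 287–292.

[5] F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Operations Research Letters 34 (2006) 564–568.

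[6] P. Erdős, On a lemma of Littlewood and Offord, Bulletin of the American Mathematical Society 51 (1945) 898–902.

[7] P. Erdős, A. Rényi, On two problems of information theory, Publications of the Mathematical Institute of the Hungarian Academy of Sciences 8 (1963) 229–243.

[8] A. Eusébio, J.R. Figueira, On the computation of all supported efficient solutions in multi-objective integer network flow problems, European Journal of Operational Research 199 (2009) 68–76.

[9] L. Gurvits, Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation, arXiv:1106.2844, 2011. See also L. Gurvits, A. Samorodnitsky, Bounds on the permanent and some applications, in: Proceedings of the 55th IEEE Symposium on Foundations of Computer Science, 2014.

[10] D. Könen, D.R. Schmidt, C. Spisla, Finding all minimum cost flows and a faster algorithm for the $K$ best flow problem, arXiv:2105.10225, 2021.

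[11] D. Könen, M. Stiglmayr, An output-polynomial time algorithm to determine all supported efficient solutions for multi-objective integer network flow problems, arXiv:2305.12867, 2023.

[12] H. Lee, P.S. Pulat, Bicriteria network flow problems: Integer case, European Journal of Operational Research 66 (1993) 148–157.

[13] A. Schrijver, Counting 1-factors in regular bipartite graphs, Journal of Combinatorial Theory, Series B 72 (1998) 122–135.

[14] A. Sedeño-Noda, C. González-Martín, An algorithm for the biobjective integer minimum cost flow problem, Computers & Operations Research 28 (2001) 139–156.

[15] P.D. Seymour, Nowhere-zero 6-flows, Journal of Combinatorial Theory, Series B 30 (1981) 130–135.
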